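# A short convergence proof for Li's three-term conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorems for the safeguarded three-term conjugate gradient methods of M. Li (Optim. Lett. 12, 2018). The negative directional derivative is written as a sum of three squares, one for each term of the search direction. This one identity gives both sufficient descent and a bound on the direction. If the initial level set is bounded and the gradient is Lipschitz continuous on it, the gradients then tend to zero under either the Wolfe or the Armijo line search. The rate is r-linear for twice continuously differentiable, uniformly convex functions with bounded Hessian. For the convergence of the gradients, we also show that the bounded level set can be replaced by a lower bound on the function.

**Keywords** Three-term conjugate gradient method · Sum of squares · Global convergence · Linear convergence

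## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g$, and let $\|\cdot\|$ be the Euclidean norm. A nonlinear conjugate gradient (CG) method for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

takes steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1.2}$$

along directions built from $g_k=g(x_k)$, $d_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. The Wolfe line search, with $0<\delta\le\sigma<1$, accepts any $\alpha_k$ for which

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{1.3}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{1.4}$$

The Armijo line search, with $\bar\alpha>0$ and $\delta,\rho\in(0,1)$, takes the first of $\bar\alpha,\bar\alpha\rho,\bar\alpha\rho^2,\dots$ that satisfies (1.3).

Hager and Zhang [3] and Zhang, Zhou and Li [11] constructed CG directions that give sufficient descent whatever the line search. Dai and Kou [2] derived CG directions by approximating the scaled memoryless BFGS direction. M. Li [7] combined these ideas in the three-term family recalled in Sect. 2. The main theorem of [7] (Theorem 1 there) states that $\|g_k\|\to0$ under the Wolfe line search, provided the initial level set is bounded and $g$ is Lipschitz continuous near it. Under the same assumptions, Li obtained $\liminf\|g_k\|=0$ for the Armijo line search. For uniformly convex functions with bounded Hessian, Li also proved an r-linear rate.

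Li's proof of the main theorem has three separate parts:

- sufficient descent, obtained from Young's inequality as in [3];
- the bound $\|d_k\|\le C\|g_k\|$, obtained by expanding and estimating the CG coefficients;
- Zoutendijk's theorem [12], which is quoted.

The Armijo case takes a further argument by contradiction, with two cases, and the rate takes a second round of estimates. Separate descent and length estimates are also used in later work on related methods, such as that of Abubakar et al. [1] and of Hamana and Narushima [4]. We know of no shorter published proof of Li's theorems.

Our observation is that Young's inequality discards the very terms that control the length of $d_k$. If they are kept, $-g_k^Td_k$ is a sum of three squares, and these bound the three terms of $d_k$. The coefficient estimates are then unnecessary. The bound also comes in the form $\|d_k\|^2\le K(-g_k^Td_k)$, so $-g_k^Td_k$ cancels from (1.4), and Zoutendijk's theorem is not needed. The Armijo case reduces to the Wolfe case, and its conclusion improves from $\liminf$ to $\lim$.

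Our contribution is this use of the identity. The other steps are classical. We prove them in full and credit them where they occur.

Section 2 describes the methods and proves the identity. Sections 3 and 4 treat the two line searches, and Sect. 5 gives the rate. Section 6, which is not needed for Li's theorems, deals with unbounded level sets.

## 2 The algorithm

Fix $\tau>0$ and $\bar t\in[0,1)$. Li's directions are $d_0=-g_0$ and, for $k\ge1$,

$$d_k=-g_k+\left(\frac{g_k^Ty_{k-1}}{z_k}-\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{z_k^2}\right)d_{k-1}+t_k\frac{g_k^Td_{k-1}}{z_k}\,y_{k-1}, \tag{2.1}$$

where

$$0\le t_k\le\bar t,\qquad z_k\ge\tau\|d_{k-1}\|. \tag{2.2}$$

**Algorithm 2.1** Start from $x_0$ with $d_0=-g_0$. At each $k\ge1$, take either $d_k=-g_k$ or the direction (2.1), with any $t_k$ and $z_k$ satisfying (2.2). Update $x_k$ by (1.2) using a line search, and stop if the gradient vanishes.

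This covers all six methods of [7]. In TPRP, THS and TLS, $z_k$ is the maximum of $\tau\|d_{k-1}\|$ and, respectively, $\|g_{k-1}\|^2$, $d_{k-1}^Ty_{k-1}$ or $-d_{k-1}^Tg_{k-1}$. The variants TPRP+, THS+ and TLS+ take $d_k=-g_k$ whenever the coefficient of $d_{k-1}$ in (2.1) is nonpositive.

We assume that $g_k\ne0$ for all $k$, since otherwise a stationary point has been found. Put

$$p_k=-g_k^Td_k,\qquad c=\frac{1-\bar t}{2},\qquad y_{-1}=0.$$

**Lemma 1** *For any steplengths, Algorithm 2.1 satisfies*

$$\|g_k\|\le\sqrt{p_k/c},\qquad \|d_k\|\le\left(2+\frac{\|y_{k-1}\|}{\tau}\right)\sqrt{p_k/c}. \tag{2.3}$$

*Proof* This is clear if $d_k=-g_k$. Otherwise write $g=g_k$, $y=y_{k-1}$, $t=t_k$ and $v=(g^Td_{k-1}/z_k)\,y$. Then (2.1) reads

$$d_k=-g+tv+\big(y^T(g-v)\big)\frac{d_{k-1}}{z_k}. \tag{2.4}$$

Taking the inner product with $-g$ gives $p_k=\|g\|^2-t\,g^Tv-v^T(g-v)$, that is,

$$p_k=\frac{1-t}{2}\|g\|^2+\frac{1-t}{2}\|v\|^2+\frac{1+t}{2}\|g-v\|^2. \tag{2.5}$$

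Each weight is at least $c$, so each of $\|g\|$, $\|v\|$ and $\|g-v\|$ is at most $\sqrt{p_k/c}$. Insert these three bounds into (2.4), and use $t\le1$ and $\|d_{k-1}\|/z_k\le1/\tau$. □

In particular $p_k>0$. Hence $d_k\ne0$ and $z_{k+1}>0$, so the next direction is well defined.

The first inequality in (2.3) is sufficient descent. The sharper constant $1-(1+\bar t)^2/4$ of [7, Lemma 1] follows by minimizing (2.5) over $v$, but we do not need it.

**Assumption A**

(I) The set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded.

(II) For some $L>0$, we have $\|g(x)-g(w)\|\le L\|x-w\|$ for all $x,w\in\Omega$.

This is Li's assumption, except that [7] requires (II) on a neighborhood of $\Omega$.

By (I), $\Omega$ is compact, so on $\Omega$ the function $f$ is bounded below and $\|g\|\le\gamma$ for some $\gamma$. Since $p_k>0$, condition (1.3) keeps the iterates in $\Omega$. Thus $\|y_{k-1}\|\le2\gamma$, and for either line search Lemma 1 gives

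$$c\|g_k\|^2\le p_k,\qquad\|d_k\|^2\le Kp_k,\qquad\text{where } K=(2+2\gamma/\tau)^2/c. \tag{2.6}$$

Bounds of this form are familiar for directions that minimize a positive definite quadratic model; see, for instance, [6, Sect. 4]. Here the identity (2.5) takes the place of the model.

## 3 Convergence analysis with the Wolfe line search

**Theorem 1** *Under Assumption A, Algorithm 2.1 with the Wolfe line search satisfies*

$$f(x_k)-f(x_{k+1})\ge\kappa\|g_k\|^2,\qquad k\ge0, \tag{3.1}$$

*for some $\kappa>0$. Consequently $\sum_k\|g_k\|^2<\infty$ and $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof* By (1.4), (II) and (2.6), in this order,

$$(1-\sigma)p_k\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2\le LK\alpha_kp_k. \tag{3.2}$$

Cancelling $p_k$ gives $\alpha_k\ge(1-\sigma)/(LK)$. By (1.3) and (2.6),

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_kp_k\ge\delta c\,\alpha_k\|g_k\|^2. \tag{3.3}$$

So (3.1) holds with $\kappa=\delta c(1-\sigma)/(LK)$. Summing over $k$ gives $\kappa\sum_k\|g_k\|^2\le f(x_0)-\inf_\Omega f<\infty$. □

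This proves the main theorem of [7]. The first two inequalities in (3.2) are the usual way of applying the curvature condition; see Wolfe [10], Zoutendijk [12] and [8, Sect. 3.2].

## 4 Convergence analysis with the Armijo line search

A rejected trial step is always longer than some Wolfe step. This comes from the standard argument for the existence of Wolfe steps (compare [8, Lemma 3.1]), and it lets us reuse (3.2).

**Theorem 2** *Under Assumption A, all conclusions of Theorem 1 hold for Algorithm 2.1 with the Armijo line search.*

*Proof* Let $\varphi(\alpha)=f(x_k+\alpha d_k)-f(x_k)+\delta\alpha p_k$, so that a step $\alpha$ satisfies (1.3) exactly when $\varphi(\alpha)\le0$. We have $\varphi(0)=0$ and $\varphi'(0)=-(1-\delta)p_k<0$, so the backtracking terminates.

If $\alpha_k\ne\bar\alpha$, then $\varphi(\alpha_k/\rho)>0$. The minimum of $\varphi$ on $[0,\alpha_k/\rho]$ is therefore attained at an interior point $\hat\alpha$, where $\varphi(\hat\alpha)<0$ and $\varphi'(\hat\alpha)=0$. Thus $\hat\alpha$ satisfies (1.3) and (1.4) with $\sigma=\delta$, and $x_k+\hat\alpha d_k\in\Omega$. Applying (3.2) to this step gives $\hat\alpha\ge(1-\delta)/(LK)$. Hence, for every $k$,

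$$\alpha_k\ge\min\left\{\bar\alpha,\ \frac{\rho(1-\delta)}{LK}\right\}. \tag{4.1}$$

Now (3.3) gives (3.1), and we sum as before. □

This contains [7, Theorem 2], which asserts $\liminf\|g_k\|=0$.

## 5 Linear convergence rate

The rate follows from (3.1) by Polyak's argument [9]; see also [5]. The next result contains Theorems 3 and 4 of [7].

**Theorem 3** *Let $f$ be twice continuously differentiable, with $mI\preceq\nabla^2f(x)\preceq MI$ for all $x$, where $0<m\le M$. Then (1.1) has a unique solution $x^*$. For Algorithm 2.1 with the Wolfe or the Armijo line search, there are $a>0$ and $r\in(0,1)$ such that $\|x_k-x^*\|\le ar^k$ for all $k$.*

*Proof* The gradient is $M$-Lipschitz, and Taylor's theorem gives

$$f(w)\ge f(x)+g(x)^T(w-x)+\frac m2\|w-x\|^2\qquad\text{for all }x,w. \tag{5.1}$$

Taking $x=x_0$ shows that $\Omega$ is bounded. So Assumption A holds and a minimizer $x^*$ exists. Moreover, for all $x$,

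$$\frac m2\|x-x^*\|^2\le f(x)-f(x^*)\le\frac{\|g(x)\|^2}{2m}. \tag{5.2}$$

The left inequality is (5.1) based at $x^*$, and it shows that $x^*$ is unique. The right one follows by minimizing both sides of (5.1) over $w$.

Put $\Delta_k=f(x_k)-f(x^*)$. By (3.1) and (5.2),

$$\Delta_{k+1}\le(1-2m\kappa)\Delta_k\le e^{-2m\kappa}\Delta_k.$$

The left inequality of (5.2) now gives the claim with $a=\sqrt{2\Delta_0/m}$ and $r=e^{-m\kappa}$. □

## 6 Unbounded level sets

The factor in (2.3) is linear in $\|y_{k-1}\|$, whereas the bound on $\|d_k\|/\|g_k\|$ in [7] is quadratic. The linear growth allows us to prove that the gradients are bounded without using (I).

**Theorem 4** *Theorems 1 and 2 remain true if part (I) of Assumption A is replaced by the condition that $f$ is bounded below. The constant $\kappa$ may then depend on the sequence $\{x_k\}$.*

*Proof* We used (I) only to bound $f$ from below and $\|g_k\|$ from above. It therefore suffices to show that $\sup_k\|g_k\|<\infty$.

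By Lemma 1, the inequalities (2.6), (3.2) and (4.1) hold at step $k$ with $K$ replaced by

$$K_k=(2+\|y_{k-1}\|/\tau)^2/c\ge1.$$

So for either line search $\alpha_k\ge b/K_k$, with $b>0$ independent of $k$. Then (3.3) gives

$$f(x_k)-f(x_{k+1})\ge\delta bc^2\tau^2\left(\frac{\|g_k\|}{2\tau+\|y_{k-1}\|}\right)^2.$$

The left side tends to zero, because $f(x_k)$ is decreasing and bounded below. For all large $k$, therefore,

$$4\|g_k\|\le2\tau+\|y_{k-1}\|\le2\tau+\|g_k\|+\|g_{k-1}\|.$$

This gives $\|g_k\|\le(2\tau+\|g_{k-1}\|)/3\le\max\{\tau,\|g_{k-1}\|\}$ for all large $k$, so the gradients are bounded. □
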